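# Interpretable k-Median Without Violations, for Any Number of Feature Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is β-interpretable if, in every cluster, one feature value accounts for at least a β fraction of the nodes. Saisubramanian, Galhotra and Zilberstein introduced this requirement for k-center and left guarantees for other objectives open. We give a randomized polynomial-time $O(\beta^{-1}\log k)$-approximation for β-interpretable k-median. It applies to every metric, every β and any number of feature values, and it always meets both the threshold β and the bound $k$.

The exponent of $1/\beta$ is optimal unless P = NP. For every fixed $\beta<1$, replacing $\log k$ by a constant would give a constant-factor approximation for capacitated k-median. For k-means we obtain ratio $O(k^2/\beta)$ in polynomial time. For both objectives we obtain an absolute constant ratio in time $2^{\mathrm{poly}(k)}$ times a polynomial in the input size.

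## 1 Introduction

A planner who assigns one policy to each cluster needs to know what its members have in common. Saisubramanian, Galhotra and Zilberstein [14] formalized this need by letting the user name features of interest and a threshold β. The task is to find the best clustering in which each cluster is dominated, to degree β, by one value of those features.

For example, take three towns of 100 households each, with $k=3$ and $\beta=0.9$. Two towns are adjacent, and all their households have piped water. The third is remote, and only half of its households do. Ordinary clustering places a center in each town. With those centers, meeting the threshold forces at least 45 households to be assigned across the long distance. It is far better to merge the adjacent towns and split the remote one. Thus we cannot choose centers first and repair the assignment afterwards. Nor can we freely merge feasible clusters, since they may be dominated by different values.

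For k-center, the authors of [14] give a 2-approximation when $\beta=1$. When $\beta<1$, they bound one step of a heuristic under an assumption about the optimum. They suggest using the same approach for other centroid-based objectives and leave the analysis to future work.

The closest method with a guarantee for k-median is the dynamic program of Dai, Makarychev and Vakilian [6]. Its running time is $n^{O(|F|)}$, where $F$ is the set of feature values. Here $F$ is a product of the value sets of several features, so even a few features can produce $n$ distinct values.

Our contributions are:

(i) a polynomial-time $O(\beta^{-1}\log k)$-approximation for β-interpretable k-median, with no constraint violation and no restriction on $|F|$, and an $O(k^2/\beta)$-approximation for k-means (Theorem 9);

(ii) a constant-factor approximation for both objectives that is fixed-parameter tractable in $k$ alone (Theorem 10); and

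(iii) reductions showing that the exponent of $1/\beta$ is optimal and that every fixed $\beta<1$ is as hard as capacitated k-median (Theorems 11 and 12).

In the range $\beta\ge 1/2$ used in the experiments of [14], the k-median ratio is $O(\log k)$ uniformly in β. This is also the best published ratio for capacitated k-median [1, 5].

The main step is an $O(1/\beta)$-approximation on hierarchical trees. At each tree vertex, we show that an optimal solution either splits among the children or nearly exhausts the feature values it uses within each child. In the second case, the dominant groups of its clusters can be replaced by groups from a precomputed list. This removes the need to track feature values in the dynamic program.

## 2 Problem Formulation

Let $V$ be a set of $n$ nodes with a rational metric $d$. Distinct nodes may be at distance zero. A map $\Psi:V\to F$ gives each node its feature value of interest, which we call its *color*. We assume $2\le k\le n$.

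**Quantifying Interpretability:** Following [14], the score of a cluster $C$ is
$$I_F(C)=\max_{f\in F}\frac{|C\cap\Psi^{-1}(f)|}{|C|}.$$

**Definition 1.** A partition of $V$ is *β-interpretable* if each of its clusters has score at least β.

**Problem Statement:** Given a rational $\beta\in(0,1]$, find a β-interpretable partition into at most $k$ clusters $C_i$, with centers $z_i\in V$, that minimizes
$$\sum_i\sum_{v\in C_i}d(v,z_i)^p .$$
The case $p=1$ is k-median and $p=2$ is k-means. We write $OPT$ for the optimal value.

One can also insist on exactly $k$ clusters, each containing its center. First split off singletons, taking a node outside the dominant color whenever there is one. Then move each center to the nearest member of its cluster. This at most doubles each distance.

### 2.1 Feasible values of β

The constraint is vacuous for $\beta\le 1/n$, so we assume $\beta\ge1/n$. A cluster with $a$ nodes of its dominant color can hold $g(a)=\lfloor a/\beta\rfloor$ nodes in total. With $h=\lfloor1/\beta\rfloor$, we have
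$$g(a+b)\ge g(a)+g(b),\qquad h\le g(a+1)-g(a)\le 2h. \tag{1}$$

Let $n_1\ge n_2\ge\cdots$ be the sizes of the color classes. An instance is feasible exactly when $\sum_{i\le k}g(n_i)\ge n$. Necessity follows from (1). For sufficiency, start one cluster with each of the $k$ largest classes and fill the remaining room. We assume feasibility from now on.

Only the $O(n^2)$ thresholds $a/b$ with $a\le b\le n$ matter. Running our algorithms on each therefore approximates the entire tradeoff curve.

## 3 Solution Approach

We first solve k-median on trees. Consider a rooted tree whose leaves have equal depth, with every node of $V$ placed at a leaf. Tree vertices are called *cells*, and $|P|$ is the number of nodes in cell $P$.

A leaf has width $0$, and a cell $Q$ of height $t\ge1$ has width $w_Q=8^t$. The distance $\rho(y,z)$ is the width of the lowest cell containing both $y$ and $z$. Setting $\ell_P=w_{\mathrm{parent}(P)}-w_P$ gives
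$$\rho(y,z)=\sum_{P:\ y\in P,\ z\notin P}\ell_P. \tag{2}$$

Suppose the leaves hold tokens and slots, with at least as many slots as tokens overall. The cheapest assignment of tokens to distinct slots costs
$$\sum_P\ell_P\,\big(\mathrm{tokens}(P)-\mathrm{slots}(P)\big)^+ . \tag{3}$$
This is a lower bound by (2), and greedy matching from the leaves upward attains it.

**Plans.** A *core* is a pair $(A,z)$, where $A$ is a nonempty set of nodes of one color and $z$ is a leaf, its center. It supplies *capacity* $g(|A|)$ at $z$. A *plan* $S$ in a cell $Q$ is a family of disjoint cores whose nodes and centers lie in $Q$. Cores that become empty under a modification are dropped. We write:

- $W(S)$ for the set of nodes covered by the cores;
- $\mathrm{cap}(S)$ for the total capacity, and $\mathrm{cap}_P(S)$ for the capacity centered in $P$;
- $\gamma(S)$ for the total distance from covered nodes to their centers.

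The *deficit* and the *potential* of $S$ are
$$\mathrm{def}(S)=\sum_{P\text{ strictly below }Q}\ell_P\big(|P|-\mathrm{cap}_P(S)\big)^+,\qquad \Phi_Q(S)=4h\,\gamma(S)+\mathrm{def}(S).$$
Adding capacity never increases the deficit. Removing one unit at a leaf increases it by at most $w_Q$.

**Lemma 2.** *Let $Q$ be the root. A β-interpretable clustering of cost $c$ yields a plan with at most $k$ cores, capacity at least $n$ and potential at most $5hc$. Conversely, a plan $S$ with at most $k$ cores and capacity at least $n$ yields, in polynomial time, a β-interpretable clustering of cost at most $\Phi_Q(S)$.*

*Proof.* Take the nodes of the dominant color in each cluster as its core. Then $\gamma\le c$, and $\mathrm{def}\le c$ by (3).

Conversely, treat uncovered nodes as tokens and give each core $g(|A|)-|A|$ slots. In a cell $P$, the excess of tokens over slots is at most $|P|-\mathrm{cap}_P(S)$ plus the number of covered nodes outside $P$ whose center is in $P$. By (2) and (3), the uncovered nodes can be assigned at cost at most $\mathrm{def}(S)+\gamma(S)$. The covered nodes cost another $\gamma(S)$. ∎

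Let $\mathrm{opt}(Q,j,s)$ be the least potential of a plan in $Q$ with at most $j$ cores and capacity at least $s$. Algorithm 1 approximates all these values. Capacities never exceed $n^2$.

---

**Algorithm 1** `tree_interpretability`

**Input:** tree instance, $k$, β. **Output:** a β-interpretable clustering.

1. For each cell $Q$ from the leaves upward, each $0\le j\le k$ and each $0\le s\le n^2$:
   - If $Q$ is a leaf, the only candidate consists of its $j$ largest color classes (all of them if there are fewer).
   - Otherwise, the candidates are `combine_children`$(Q,j,s)$ and all plans `top_up`$($`select`$(\mathcal K,\mathcal R,j,\sigma),s)$. Here $\mathcal K$ ranges over `catalogues`$(Q)$, $\mathcal R$ ranges over the restrictions of $\mathcal K$, and $0\le\sigma\le n^2$.
   - Store in $\mathrm{Tab}[Q,j,s]$ a candidate of least potential among those with capacity at least $s$, if there is one.
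2. Apply Lemma 2 to $\mathrm{Tab}[\text{root},k,n]$.

---

To describe the subroutines, fix a non-leaf cell $Q$ and write $w=w_Q$ and $\Phi=\Phi_Q$. Plans and color classes are taken within $Q$. We use three terms throughout:

- A *block* is a nonempty intersection of a color class with a child of $Q$.
- A covered node is *crossing* if it and its center lie in different children of $Q$.
- An uncovered node of $Q$ is *spare* if the plan has a core of its color.

**`combine_children`.** Choose a table entry $(P,j_P,s_P)$ for each child $P$, with $\sum j_P\le j$ and $\sum s_P\ge s$, to minimize
$$\sum_P\Big(\Phi_P(\mathrm{Tab}[P,j_P,s_P])+\ell_P(|P|-s_P)^+\Big).$$
This is a knapsack computation. Return the union of the chosen plans, whose potential is at most this sum.

**`select`.** A *catalogue* is a plan covering every node of $Q$. A *restriction* is one of the following conditions on a subfamily of a catalogue:

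- no condition;
- contain a specified core and omit another specified core of the same color;
- contain a specified core and omit all other cores of its color.

The subroutine returns a subfamily of least potential that obeys the restriction, has at most $j$ cores and has capacity at least σ, if one exists. Catalogue cores are disjoint, so every subfamily is a plan. The minimum is found by dynamic programming over cells, recording only the number and total capacity of the chosen cores centered in each cell.

**`top_up`.** Add spare nodes, one at a time, to cores of their colors until the capacity reaches $s$ or no spare node remains. Each addition raises the capacity by at least $h$ and the potential by at most $4hw$.

**`catalogues`.** Let $U$ be a nonempty set of nodes of one color. Given $t$ and $G$, we can minimize γ over plans that cover exactly $U$, use at most $t$ cores and have capacity at least $G$. Indeed, cores with equal centers can be merged, so it suffices to choose the number $a_z$ of nodes sent to each leaf $z$. The cost is then given by (3). A dynamic program over cells records $\sum a_z$, $\sum g(a_z)$ and the number of nonzero $a_z$.

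We give $U$ two lists of options, where the cost of an option is its value of γ:

- A *center option* is a cheapest plan with at most $t$ cores, for $1\le t\le|U|$. Its profit is $-t$.
- A *capacity option* is a cheapest plan with capacity at least $G$, for an attainable $G$. Its profit is $G$.

Given plans $T$ and $H$ that both cover exactly $U$, we can *snap $T$ to $H$*. This means sending each core of $T$ to the center of $H$ nearest its own center, then merging cores with equal centers. If $v$ has center $z$ in $T$ and $y$ in $H$, its new distance is at most $\rho(v,z)+\rho(z,y)\le2\rho(v,z)+\rho(v,y)$. By (1), the result $T'$ satisfies
$$|T'|\le|H|,\qquad \mathrm{cap}(T')\ge\mathrm{cap}(T),\qquad \gamma(T')\le2\gamma(T)+\gamma(H). \tag{4}$$

We must choose options without knowing which colors the optimum uses. The greedy rule for multiple-choice knapsack [15] allows this.

**Lemma 3.** *Suppose each member of a family $\mathcal U$ has a nonempty list of options with nonnegative costs and arbitrary profits. One can compute in polynomial time a list of selections, each choosing one option per member, with the following property. If some choice of options on a subfamily $\mathcal Z$ has cost $c$ and profit π, then some listed selection has cost at most $2c$ and profit at least π on $\mathcal Z$.*

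The proof is in the Appendix.

Because $g$ rounds down, regrouping the same nodes can change their capacity. To control this, set $\lambda=144h/w$ and define
$$\mathrm{val}(W)=\max\{\mathrm{cap}(T)-\lambda\gamma(T):W(T)=W\}.$$
This function satisfies
$$\mathrm{val}(W)=\sum_{\text{blocks }U}\mathrm{val}(W\cap U),\qquad \mathrm{val}(W\cup\{v\})\le\mathrm{val}(W)+2h. \tag{5}$$
For the equality, note that making a crossing node a singleton core at its own leaf loses at most $2h$ capacity and saves $\lambda w>2h$. So every core of a maximizer lies in a block. The inequality follows from (1). For each block $U$, fix a plan $\Pi_U$ attaining $\mathrm{val}(U)$. One can be found among its capacity options.

The subroutine returns two polynomial-size families.

- *Color catalogues.* Apply Lemma 3 to the color classes, once with center options and once with capacity options. For each pair of selections, snap the capacity option of every class to its center option.
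- *Block catalogues.* Apply Lemma 3 to the blocks with center options. For each selection, snap every $\Pi_U$ to the center option of $U$.

**Lemma 4.** *(a) If $W(S)$ is a union of color classes, then some color catalogue has a subfamily $S'$ with $W(S')=W(S)$, $|S'|\le|S|$, $\mathrm{cap}(S')\ge\mathrm{cap}(S)$ and $\gamma(S')\le6\gamma(S)$.*

*(b) In every block catalogue, the cores covering a block $U$ have total capacity at least $\mathrm{val}(U)$. If $W(S)$ is a union of blocks and $S$ has no crossing node, then some block catalogue has a subfamily $S'$ with $W(S')=W(S)$, $|S'|\le|S|$ and*
$$\gamma(S')\le2\gamma(S)+2\sum_{U\subseteq W(S)}\gamma(\Pi_U).$$

*Proof.* Let $\mathcal Z$ consist of the classes, or blocks, that make up $W(S)$. On each member of $\mathcal Z$, the plan $S$ has some number of cores and some capacity. The corresponding center options cost at most $\gamma(S)$ in total, and so do the corresponding capacity options. Apply Lemma 3 and (4). For (b), also use $\mathrm{cap}(\Pi_U)\ge\mathrm{val}(U)$. ∎

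### 3.1 Analysis on trees

The analysis uses three more lemmas, all proved in the Appendix. The first shows that if little capacity can be gained by regrouping, then enough of it is in the right places.

**Lemma 5.** *If $W(S)=W(S')=W$, then*
$$\mathrm{def}(S')\le\mathrm{def}(S)+146h\big(\gamma(S)+\gamma(S')\big)+w\big(\mathrm{val}(W)-\mathrm{cap}(S')\big).$$

The second connects any two good subfamilies through good subfamilies.

**Lemma 6.** *Let $S^0,S^1$ be subfamilies of one catalogue, each with at most $j$ cores and capacity at least σ. There is a sequence of subfamilies from $S^0$ to $S^1$ in which each step adds at most one core and removes at most one. Every member has at most $j$ cores, capacity at least σ and potential at most $\Phi(S^0)+\Phi(S^1)$.*

The third shows that an optimum uses crossing nodes only after exhausting cheaper sources of capacity. Let $S^*$ attain $\mathrm{opt}(Q,j,s)$, and suppose it has $x\ge1$ crossing nodes. Form $R$ by deleting these nodes from their cores. If this would empty a core, keep one of its nodes as a singleton core centered at that node's own leaf.

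Then $R$ has no crossing node, uses the same colors as $S^*$, and has $W(R)\subseteq W(S^*)$. The value of γ falls by $xw$, while the deficit rises by at most $2hxw$. Hence
$$\mathrm{cap}(S^*)-2hx\le\mathrm{cap}(R)\le\mathrm{cap}(S^*),\qquad \Phi(R)\le\Phi(S^*)-2hxw. \tag{6}$$

**Lemma 7.** *(a) The blocks that meet $W(R)$ contain fewer than $2x$ nodes outside $W(R)$.*

*(b) Every plan $T$ with $W(T)=W(R)$ satisfies*
$$\mathrm{cap}(T)\le\mathrm{cap}(R)+\tfrac{\lambda}{2}\big(\gamma(T)+\gamma(R)\big)+2hx.$$

**Theorem 8.** *Algorithm 1 runs in polynomial time and is an $O(1/\beta)$-approximation for β-interpretable k-median on tree instances.*

*Proof.* There are polynomially many subroutine calls, each taking polynomial time. By Lemma 2, it suffices to find an absolute constant $\alpha\ge1$ such that
$$\Phi_Q(\mathrm{Tab}[Q,j,s])\le\alpha\cdot\mathrm{opt}(Q,j,s)$$
whenever the subproblem is feasible. We use induction on the height. At a leaf, the candidate has maximum capacity by (1), and its potential is zero.

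Let $Q$ be a non-leaf cell, let $S^*$ be optimal, and put $B=\Phi(S^*)$. If $S^*$ has no crossing node, it is a union of plans $S_P$ in the children, and
$$B=\sum_P\big(\Phi_P(S_P)+\ell_P(|P|-\mathrm{cap}(S_P))^+\big).$$
By induction, `combine_children` returns a plan of potential at most $\alpha B$.

Now suppose $S^*$ has $x\ge1$ crossing nodes, so that $B\ge4hxw$. We find a candidate of potential $O(B)$ *without using the induction hypothesis*. The constant therefore does not grow with the height. All constants below are absolute.

*A nearly feasible subfamily.* Add the nodes in Lemma 7(a) to cores of $R$ in their own blocks, obtaining $R^+$. Each is within distance $w/8$ of its center, so $\Phi(R^+)\le\Phi(R)+hxw\le B$. In particular, $\gamma(R)\le\gamma(R^+)\le B/(4h)$. The set $W^+=W(R^+)$ is a union of blocks.

Let Π be the union of the plans $\Pi_U$ over these blocks. Deleting the added nodes from Π and applying Lemma 7(b) gives
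$$\mathrm{cap}(\Pi)\le\mathrm{cap}(R)+\tfrac\lambda2\big(\gamma(\Pi)+\gamma(R)\big)+6hx.$$
On the other hand, (5) gives
$$\mathrm{cap}(\Pi)-\lambda\gamma(\Pi)=\mathrm{val}(W^+)\ge\mathrm{cap}(R)-\lambda\gamma(R^+).$$
Together with (6), these imply
$$\gamma(\Pi)\le3\gamma(R^+)+\frac{xw}{12}=O(B/h),\qquad \big|\mathrm{val}(W^+)-\mathrm{cap}(S^*)\big|=O(B/w). \tag{7}$$

By Lemma 4(b), some block catalogue $\mathcal K$ has a subfamily $S^1$ with
$$W(S^1)=W^+,\quad |S^1|\le j,\quad \gamma(S^1)=O(B/h),\quad \mathrm{cap}(S^1)\ge\mathrm{val}(W^+).$$
Lemma 5, applied to $R^+$ and $S^1$, gives $\Phi(S^1)=O(B)$. By (7), there is an integer $r$ with $x\le r=O(B/(hw))$ such that
$$\mathrm{cap}(S^1)\ge\sigma:=\max\{0,s-hr\}.$$

*Two ways to finish.* Either of the following suffices.

**(A)** A call to `select` with target σ returns a plan of potential $O(B)$ with at least $r$ spare nodes. Then `top_up` reaches capacity $s$ and adds at most $4hwr=O(B)$ to the potential.

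**(B)** There is a plan $\bar S$ with at most $j$ cores, capacity at least $s$ and potential $O(B)$, such that $W(\bar S)$ is a union of color classes and
$$\mathrm{val}(W(\bar S))\le\mathrm{cap}(\bar S)+O(B/w).$$
Then Lemmas 4(a) and 5 give a subfamily of a color catalogue with at most $j$ cores, capacity at least $s$ and potential $O(B)$. The unrestricted call to `select` with target $s$ does at least as well.

*Case 1: $S^1$ has fewer than $r$ spare nodes.* The plans $S^*$ and $S^1$ use the same colors. Let $\bar W$ be the union of these color classes. Then $|\bar W\setminus W^+|<r$ and $|\bar W\setminus W(S^*)|<r+2x\le3r$.

Adding all spare nodes to $S^*$ therefore gives a plan $\bar S$ that covers $\bar W$ and has potential $O(B)$. By (5) and (7),
$$\mathrm{val}(\bar W)\le\mathrm{val}(W^+)+2hr\le\mathrm{cap}(\bar S)+O(B/w).$$
So (B) holds.

*Case 2: $S^1$ has at least $r$ spare nodes.* Let $S^0$ be the output of the unrestricted call to `select` on $\mathcal K$ with target σ. Then $\Phi(S^0)\le\Phi(S^1)$. If $S^0$ has at least $r$ spare nodes, (A) holds.

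Otherwise, follow the sequence in Lemma 6, and let $S$ be its first member with at least $r$ spare nodes. We have $\Phi(S)=O(B)$. A node that became spare in the step leading to $S$ is of one of two kinds:

1. It belongs to the core just removed, and $S$ contains another core of that color.
2. It has the color of the core just added, and that core is the only one of its color in $S$.

Suppose there are at least $r$ nodes of one kind. Then $S$ obeys a restriction under which those nodes are spare in *every* permitted subfamily. For the first kind, require the other core and omit the removed one. For the second, require the added core and omit all others of its color. Under this restriction, `select` returns a plan of potential at most $\Phi(S)$, so (A) holds.

In the remaining case, $S$ has at least $r$ and fewer than $3r$ spare nodes. Add them all to obtain $\bar S$. Its capacity is at least $\sigma+hr\ge s$, its potential is $O(B)$, and it covers a union of color classes.

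By (5) and Lemma 4(b), $\mathrm{val}(W(\bar S))$ is at most the total capacity of the cores of $\mathcal K$ inside $W(\bar S)$. Those not in $S$ contain fewer than $3r$ nodes in total. Hence $\mathrm{val}(W(\bar S))\le\mathrm{cap}(S)+6hr$, and (B) holds. ∎

### 3.2 General metrics

**Theorem 9.** *For every β and any number of feature values, there are polynomial-time algorithms that always return a β-interpretable clustering with at most $k$ clusters and achieve:*

*(a) expected ratio $O(\beta^{-1}\log k)$ for k-median;*

*(b) ratio $O(k^2/\beta)$ for k-means;*

*(c) ratio $O(1/\beta)$ for both objectives on ultrametrics.*

*Proof.* Scale an ultrametric so that its positive distances are at least 8, and round them up to powers of 8. This gives a tree instance of polynomial size and loses a factor of at most 8. The square of an ultrametric is an ultrametric, so Theorem 8 proves (c).

For general metrics, we first *consolidate* the instance, as in [1, 6]. Compute a constant-factor solution of the unconstrained problem [11], and call its centers *sites*. Move each node $v$ to its nearest site $\varphi(v)$. The total movement $\sum_v d(v,\varphi(v))^p$ is $O(OPT)$. Moreover,
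$$d(\varphi(v),\varphi(z))\le2d(\varphi(v),z)\le2d(v,\varphi(v))+2d(v,z).$$
Thus the consolidated instance has optimum $O(OPT)$. Any solution of cost $c$ for it, with centers at sites, costs $O(c+OPT)$ in the original instance.

Fakcharoenphol, Rao and Talwar [8] show how to sample in polynomial time, for any metric on $k$ points, an ultrametric $\rho\ge d$ with $\mathbb E\,\rho(y,z)=O(\log k)\,d(y,z)$ for every pair. Apply this to the sites. The expected optimum under ρ is $O(\log k)\,OPT$, so (c) gives (a).

For (b), let $d_*(y,z)$ be the minimum, over paths through the sites from $y$ to $z$, of the longest edge. This is an ultrametric with $d_*\le d\le k\,d_*$. Apply (c) to it. ∎

### 3.3 Few clusters

When $k$ is small, the ratio can be made independent of both $k$ and β.

**Theorem 10.** *β-interpretable k-median and k-means have $O(1)$-approximations that run in time $2^{\mathrm{poly}(k)}$ times a polynomial in the input size.*

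*Proof.* Consolidate the instance. By trying polynomially many values, obtain a number $D$ between its optimum and twice its optimum. For each site $z$ and each $t\in\{0,\dots,k\}$, rank the colors by how many of their nodes can be sent to $z$ at cost at most $tD/k$. Mark the best $2k$ colors, or all colors if there are fewer. In total, $O(k^3)$ colors are marked.

We claim that some solution of cost $O(D)$ has a β fraction of a marked color in every cluster. Take an optimum with centers $z_i$, and let $A_i$ be the nodes of the dominant color in cluster $i$. Let $t_i$ be least such that sending $A_i$ to $z_i$ costs at most $t_iD/k$. These budgets sum to at most $2D$.

For each $A_i$ of unmarked color, choose a color marked for $(z_i,t_i)$ that is not the color of any $A_{i'}$ and has not been chosen before. This is possible because at most $2k-1$ colors are excluded. The chosen color has a set $A_i'$ of $|A_i|$ nodes that can be sent to $z_i$ within the budget.

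Exchange the cluster memberships of $A_i$ and $A_i'$ along a bijection. All the sets involved are disjoint, so cluster sizes and β-interpretability are preserved. If $v\in A_i$ takes the place of $v'\in A_i'$ at a center $z$, then
$$d(v,z)\le d(v,z_i)+d(z_i,v')+d(v',z).$$
Summing $p$-th powers proves the claim.

Now enumerate a site and a marked color for each cluster. Classify nodes by site and color, treating all unmarked colors as one. The best assignment solves an integer linear program with $O(k^5)$ variables, which count the nodes of each type in each cluster. A program with $m$ integer variables can be solved in time $m^{O(m)}$ times a polynomial in its size [12]. ∎

## 4 Hardness Results

### 4.1 Dependence on β

**Theorem 11.** *Fix $c,\varepsilon>0$, and let β be part of the input. Unless P = NP, neither objective has a polynomial-time $k^c\beta^{-(1-\varepsilon)}$-approximation, even when all distances are 0 or 1.*

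*Proof.* We reduce from the strongly NP-hard problem 3-Partition [9]. Its input consists of integers $a_1,\dots,a_{3m}\in(\tau/4,\tau/2)$ with sum $m\tau$. It asks whether they can be divided into $m$ groups of sum τ. By doubling, assume every $a_i\ge2$.

Choose a polynomially bounded integer $q\ge m$ with $q^\varepsilon>2m\tau(3m)^c$. Set $\beta=1/q$ and $k=3m$. Create $m$ sites at mutual distance 1, each holding $q\tau$ nodes. The first site includes $a_i$ nodes of color $i$ for each $i$. Every other node has a color of its own.

There are $qm\tau$ nodes, so the dominant colors of a feasible solution must contain at least $m\tau$ nodes in total. This forces exactly one cluster for each color $i$, of size exactly $qa_i$.

If a 3-partition exists, center the clusters of each group at a different site. At most $m\tau$ nodes of colors $1,\dots,3m$ and at most $m\tau$ other nodes need to leave their sites. The cost is at most $2m\tau$.

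Otherwise, in every solution the clusters centered at some site have total size at most $q(\tau-1)$, so the cost is at least $q$. The gap $q/(2m\tau)$ exceeds $k^cq^{1-\varepsilon}$. ∎

### 4.2 Dependence on k

In *capacitated k-median*, we are given facilities $I$ with positive integer capacities $u_i$, clients $J$ and a budget $k_0\le|I|$. We open at most $k_0$ distinct facilities and assign the clients, within the capacities, at minimum total distance.

**Theorem 12.** *Fix a rational $\beta\in(0,1)$. A polynomial-time $\alpha(k)$-approximation for β-interpretable k-median gives a polynomial-time $\big(4\alpha(k_0+|I|)/\beta\big)$-approximation for capacitated k-median.*

In particular, a ratio of $o(\log k)$ at any such β would give a sublogarithmic ratio for capacitated k-median.

*Proof.* Assume the capacitated instance is feasible, with optimum $c^*$, and that every $u_i\le|J|$. Write $\beta=a/b$ with integers $0<a<b$. Set $k=k_0+|I|$, $N=2k$ and $L=bN\sum_iu_i$.

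Call a node *private* if no other node has its color. Replace each client by $bN$ private nodes. At facility $i$, place $bL$ *local* nodes. Of these, $aL$ have a new *anchor* color, $aNu_i$ have a new *switch* color, and the rest are private.

An anchor supports a cluster of size $bL$, and a switch supports one of size $bNu_i$. Using all anchors and the switches of the optimal facilities gives $OPT\le bNc^*$.

Conversely, take a β-interpretable solution of cost $c$ and fix a dominant color for each cluster. Every anchor must be used. Otherwise the total size of the clusters would be at most
$$(|I|-1)bL+bN\sum_iu_i+kb<|I|bL.$$
Hence at most $k_0$ switches are used. Open their facilities.

Clusters with a private dominant color hold at most $kb=bN/2$ nodes. Leave these nodes unassigned. Assign every other cluster to the facility where its dominant color is located. At least a β fraction of that cluster is at this facility, so the total cost is at most $c+c/\beta\le2c/\beta$. Facility $i$ receives at most $bL+bNu_i$ nodes if it is open and at most $bL$ otherwise.

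While some local node $v$ of a facility $i$ is not assigned to $i$, assign it there. If this exceeds the bound at $i$, choose a node assigned to $i$ that is not local to $i$, and give it the former assignment of $v$, possibly none. By the triangle inequality the cost does not increase. Neither does the number of unassigned nodes.

At the end, client nodes use only open facilities, with at most $bNu_i$ at facility $i$. Dividing by $bN$ gives a fractional partial assignment of the clients that leaves at most $1/2$ unassigned in total. By the integrality of bipartite assignment polytopes, it is a convex combination of integral partial assignments. The complete ones have total weight at least $1/2$. One of them therefore costs at most $4c/(\beta bN)$, and minimum-cost flow finds one at least as good. ∎

## 5 Related Work

**Interpretable clustering.** The model and the interpretability score are due to [14]. Dasgupta et al. [7] explain clusters by threshold trees, which constrains their shape rather than their composition. Lawless and Günlük [13] require groups to reach a given share in prescribed numbers of clusters, and use integer programming within an alternating minimization scheme.

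**Clustering with color constraints.** Backurs et al. [3] applied tree embeddings to fair clustering. Dai, Makarychev and Vakilian [6] obtain ratio $O(\log k)$ in time $n^{O(|F|)}$ and remark that their method allows general sets of admissible color profiles. Their program places one cluster at each site, so in our setting it would also have to count clusters. We use their outer framework of consolidation and embedding. The new part is the tree algorithm, whose running time is polynomial in $|F|$.

For pairwise fair k-median, Vakilian [16] achieves $O(\log k)$ in time polynomial in the number of colors. Bandyapadhyay et al. [4] relate that problem to soft uniform capacitated k-median. Pairwise fairness is preserved by merging clusters, whereas β-interpretability is not. Our snapping step is the usual device for constraints that survive merging (see [2]), applied within one color.

**Capacitated and parameterized clustering.** Adamczyk et al. [1] give an $O(\log k)$-approximation and a parameterized constant-factor approximation for capacitated k-median. Dai and Li [5] give constant ratios with small violations and list a constant ratio without violations as the main open problem. General parameterized frameworks such as [10] supply candidate centers but require an algorithm for the constrained assignment problem. Theorem 10 handles that step for unbounded $|F|$ by reducing the number of relevant colors.

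## 6 Conclusion

For k-median, the tradeoff between cost and β-interpretability can be approximated within $O(\beta^{-1}\log k)$ in polynomial time, with both constraints met exactly and any number of feature values. The exponent of $1/\beta$ is optimal, and improving the logarithm requires progress on capacitated k-median.

The results are theoretical, and we have not optimized the constants or the running time. For k-means, the polynomial-time ratio has the optimal exponent of $1/\beta$, but its dependence on $k$ is probably far from optimal. A polylogarithmic ratio for k-means at fixed β remains open. It is also open whether the reduction in Theorem 12 can be reversed.

## References

[1] M. Adamczyk, J. Byrka, J. Marcinkowski, S. M. Meesum and M. Włodarczyk. Constant-factor FPT approximation for capacitated k-median. ESA 2019.

[2] A. Arutyunova and M. Schmidt. Achieving anonymity via weak lower bound constraints for k-median and k-means. STACS 2021.

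[3] A. Backurs, P. Indyk, K. Onak, B. Schieber, A. Vakilian and T. Wagner. Scalable fair clustering. ICML 2019.

[4] S. Bandyapadhyay, E. Chlamtáč, Z. Friggstad, M. Jamshidian, Y. Makarychev and A. Vakilian. A polynomial-time approximation for pairwise fair k-median clustering. arXiv preprint, 2024.

[5] H. Dai and S. Li. Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348, 2026.

[6] Z. Dai, Y. Makarychev and A. Vakilian. Fair representation clustering with several protected classes. FAccT 2022. arXiv:2202.01391.

[7] S. Dasgupta, N. Frost, M. Moshkovitz and C. Rashtchian. Explainable k-means and k-medians clustering. ICML 2020.

[8] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69(3), 2004.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

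[10] D. Goyal, R. Jaiswal and A. Kumar. FPT approximation for constrained metric k-median/means. arXiv:2007.11773, 2020.

[11] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[12] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12(3), 1987.

[13] C. Lawless and O. Günlük. Fair minimum representation clustering. CPAIOR 2024.

[14] S. Saisubramanian, S. Galhotra and S. Zilberstein. Balancing the tradeoff between clustering value and interpretability. AIES 2020. arXiv:1912.07820.

[15] P. Sinha and A. A. Zoltners. The multiple-choice knapsack problem. *Oper. Res.* 27(3), 1979.

[16] A. Vakilian. Tight approximations for pairwise fair clustering via scalar repair on tree embeddings. arXiv:2611.40409, 2026.

## 7 Appendix

### 7.1 Proof of Lemma 3

Repeat the following for every value $b$ that occurs as the cost of an option. Discard options costing more than $b$. If a member would lose all its options, let it keep one.

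For each member, start at a cheapest option, breaking ties by largest profit. Consider the increasing part of the upper concave envelope of its points (cost, profit). Order the segments of all these envelopes by nonincreasing slope, and traverse them one at a time. Record the initial selection and the selection after each segment.

Fix a nonempty $\mathcal Z$ and a choice of options on it with cost $c$ and profit π. Let $b\le c$ be the largest cost in this choice. In the run for $b$, the final selection maximizes profit on each member, so it has profit at least π on $\mathcal Z$. If the initial selection already does, we are done, because its cost on $\mathcal Z$ is at most $c$.

Otherwise, consider the step at which the profit on $\mathcal Z$ first reaches π, and let $\mu>0$ be its slope. Just before this step, each member's option maximizes $\text{profit}-\mu\cdot\text{cost}$ among its retained options. The totals $\pi',c'$ on $\mathcal Z$ thus satisfy $\pi'-\mu c'\ge\pi-\mu c$. Since $\pi'<\pi$, we get $c'<c$. The step adds at most $b\le c$ to the cost. ∎

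### 7.2 Proof of Lemma 5

Put $\Gamma=\gamma(S)+\gamma(S')$. For a cell $P$, let $y_P$ count the nodes whose center lies in $P$ under $S$ but not under $S'$. By (2) and the triangle inequality, $\sum_P\ell_Py_P\le\Gamma$.

Fix a height below $Q$. Let $\mathcal P$ consist of the cells at that height with $\mathrm{cap}_P(S)>\mathrm{cap}_P(S')$. Build a plan $T$ from $S'$ as follows. For each $P\in\mathcal P$, take the nodes whose centers lie in $P$ under both plans, remove them from their cores, and regroup them as in $S$.

Then $W(T)=W$ and $\gamma(T)\le\Gamma$. For $P\in\mathcal P$, (1) gives $\mathrm{cap}_P(T)\ge\mathrm{cap}_P(S)-2hy_P$. The other cells at this height keep their capacity from $S'$. Since $\mathrm{cap}(T)\le\mathrm{val}(W)+\lambda\Gamma$,
$$\sum_{P\in\mathcal P}\big(\mathrm{cap}_P(S)-\mathrm{cap}_P(S')\big)\le\mathrm{val}(W)-\mathrm{cap}(S')+\lambda\Gamma+2h\sum_{P\in\mathcal P}y_P.$$

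The length $\ell_P$ depends only on the height, and these lengths sum to $w$ over all heights below $Q$. Multiply by the length and sum over heights. The resulting left side is at least $\mathrm{def}(S')-\mathrm{def}(S)$. The lemma follows because $\lambda w+2h=146h$. ∎

### 7.3 Proof of Lemma 6

Call the cores of $S^0\setminus S^1$ *old* and those of $S^1\setminus S^0$ *new*. Pad the smaller group with dummy cores of capacity zero, placed at any leaf, until the groups have equal size.

Process cells from the leaves up to $Q$. In each cell, pair unpaired old and new cores centered there until one kind is exhausted. The *level* of a pair is the height of the cell in which it is formed. A pair is an *upgrade* if the new core has at least the capacity of the old one, and a *downgrade* otherwise.

Replace old cores by their partners, performing first the upgrades in increasing order of level and then the downgrades in decreasing order of level. The number of real cores never exceeds $\max\{|S^0|,|S^1|\}$.

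Fix a cell $P$ of height $t$, possibly $Q$ itself. A pair of level at most $t$ lies entirely inside or entirely outside $P$. A pair of higher level has at most one member in $P$, and these members are either all old or all new. The sequence therefore has three phases:

1. During upgrades of level at most $t$, $\mathrm{cap}_P$ does not decrease.
2. During all replacements of level greater than $t$, it changes in only one direction.
3. During downgrades of level at most $t$, it does not increase.

So $\mathrm{cap}_P$ never falls below $\min\{\mathrm{cap}_P(S^0),\mathrm{cap}_P(S^1)\}$. Every intermediate subfamily thus has capacity at least σ and deficit at most $\mathrm{def}(S^0)+\mathrm{def}(S^1)$. It is contained in $S^0\cup S^1$, so its value of γ is at most $\gamma(S^0)+\gamma(S^1)$. ∎

### 7.4 Proof of Lemma 7

By (6) and the optimality of $S^*$:

> (★) No plan with at most $j$ cores has capacity at least $\mathrm{cap}(R)+2hx$ and potential less than $\Phi(R)+2hxw$.

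**Part (a).** An uncovered node in a block meeting $W(R)$ can join a core of its color centered in the same child, at distance at most $w/8$. Adding $2x$ such nodes would gain at least $2hx$ capacity and raise the potential by at most $hxw$. This contradicts (★).

**Part (b).** A *move* transfers a specified node from its core in $R$ to another core of $R$ of the same color. Its *length* is the distance between the two centers. We consider sets of moves that involve distinct nodes. The *gain* of such a set is the change in capacity when it is applied to $R$.

*Short sets have small gain.* We claim that a set $X$ of total length less than $xw/3$ has gain at most $2hx-1$. Suppose not, and replace $X$ by a subset of maximum gain.

Fix a cell $P$. Omitting the moves with both centers in $P$ changes capacity only inside $P$. By maximality, it cannot increase $\mathrm{cap}_P$. So after applying $X$, the capacity in $P$ is at least $\mathrm{cap}_P(R)$ minus $2h$ times the number of moves leaving $P$.

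By (2), the deficit rises by at most $2h$ times the length of $X$. The value of γ rises by at most the length of $X$. The potential therefore rises by less than $6h\cdot xw/3=2hxw$, contradicting (★).

*Representing $T$ by moves on a tree.* Snap $T$ to $R$ separately for each color. By (4), the result has capacity at least $\mathrm{cap}(T)$ and can be reached from $R$ by moves of total length at most
$$M:=2\gamma(T)+2\gamma(R).$$

Capacity depends only on the sizes of the cores. For each color, we may therefore replace these moves by an optimal basic solution of the transportation problem from shrinking cores to growing cores. This solution is integral, its length is no larger by the triangle inequality, and its support is a forest.

Weight each forest edge by the total length of its moves. Add edges of weight zero, carrying no moves, to obtain one tree on all cores of $R$. If the tree has no edges, the gain is zero and we are done.

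*Partitioning the tree.* Set $\theta=xw/9$. We partition the edges into $N\le2M/\theta+1$ subtrees, each of which is a single edge or has weight less than $3\theta$.

Root the tree. Each vertex keeps a pending subtree that contains it and has weight less than θ. Initially this subtree has no edges. Process edges from the bottom up. For an edge from a child $u$ to its parent $v$:

- If its weight is at least θ, output the edge and the pending subtree of $u$ as separate parts.
- Otherwise, attach both to the pending subtree of $v$. If that subtree now has weight at least θ, output it and reset it.

Finally, output the pending subtree of the root, and discard all parts without edges. Every output step except the final one produces at most two parts and removes weight at least θ. This proves the bound on $N$.

*Adding the gains.* Let $\delta(a)=a/\beta-g(a)\in[0,1)$. The moves on a single edge change two core sizes by opposite amounts. Their gain is therefore less than 2, and so at most $1\le2hx-1$. Together with the claim above, this shows that every part has gain at most $2hx-1$.

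Suppose a core of size $a$ belongs to $t\ge1$ parts, which change its size by $b_1,\dots,b_t$. Its capacity change under all the moves exceeds the sum of its separate changes by
$$\sum_{i=1}^t\delta(a+b_i)-\delta\Big(a+\sum_{i=1}^tb_i\Big)-(t-1)\delta(a).$$
This is an integer less than $t$, so it is at most $t-1$. When the edges of a tree are partitioned into $N$ subtrees, the numbers $t-1$ sum to $N-1$ over its vertices. Consequently,
$$\mathrm{cap}(T)-\mathrm{cap}(R)\le N(2hx-1)+N-1\le2hx+\frac{36hM}{w}=2hx+\frac\lambda2\big(\gamma(T)+\gamma(R)\big).\qquad∎$$
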